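# Robustness, Feasibility, and Positive Involvement: A Characterization of Utility Summation in Generic Linear Social Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear social choice, standard voting rules can be overturned by noise in learned weight vectors, and they can return rankings that no weight vector induces. Summing utilities has neither defect. We prove a converse. Consider anonymous rules, ordinal or cardinal, that depend only on population shares and satisfy continuity, resolvability, unanimity, a Pareto condition, and positive involvement. Fix any generic feature matrix with at least three alternatives and three features. If such a rule is robust to all sufficiently small symmetric i.i.d. noise, then every feasible winner or ranking that it returns is utilitarian. Utility summation is therefore the only rule in this class that is both robust and feasible. Neither independence of irrelevant alternatives nor reinforcement is assumed. Examples show that the characterization fails with two alternatives, without genericity, without positive involvement, or when only Gaussian noise is considered.

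**Keywords:** Computational Social Choice · Robustness · Utilitarianism

## 1 Introduction

In linear social choice (Ge et al., 2024), an alternative $a$ is described by features $\alpha_a\in\mathbb R^k$, and a voter with weight vector $\beta$ values it at $\beta\cdot\alpha_a$. In applications such as virtual democracy (Kahng et al., 2019) and reward learning, the weight vectors are estimated from data, and the collective decision is deployed as another linear model. An aggregation rule should therefore be *robust*, so that estimation errors wash out in a large electorate. It should also be *feasible*, so that some weight vector induces its output.

Chadwick, Kahng, and Seow (2026) show that positional scoring rules, pairwise-majority consistent rules, instant-runoff voting, and approval voting can fail both requirements. They also prove that ranking by total utility, the rule they call Sum, is robust. But Sum lets a single voter with large weights outvote everyone else, and it ignores how utility is distributed. A designer might hope to normalize, truncate, or reweight utilities and keep both properties. This leads to our question: *Is any reasonable rule other than Sum both robust and feasible?*

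With two alternatives $a$ and $b$ the answer is yes. Symmetric noise multiplies the expectation of $\sum_i\sinh(\beta_i\cdot(\alpha_a-\alpha_b))$ by a positive constant, so the sign of this sum is a robust rule. We show that with three or more generic alternatives in three or more dimensions the answer is no, for rules satisfying the axioms listed in the abstract. The main axiom is positive involvement: an outcome is not unseated by new voters who consider it best.

### 1.1 Related Work

The closest work is that of Chadwick et al. (2026), whose noise model we use. Their negative results construct feature matrices on which particular families of rules fail. Our theorem treats an axiomatically defined class, including cardinal rules, on every generic matrix. Pivato (2016) shows that utilitarian welfare can be estimated from very noisy data in large populations. Like the positive result of Chadwick et al., this concerns the sufficiency of summation, whereas we prove its necessity. Other recent work on the linear model develops inequality-aware, proportional, and harm-bounded objectives (Ge et al., 2026; Baharav et al., 2026; Wojtowicz et al., 2026).

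Classical characterizations of additive rules assume a source of linearity. Harsanyi (1955) assumes expected utility for society. D'Aspremont and Gevers (1977) combine independence of irrelevant alternatives with invariance under shifts of individual utilities. Young (1975) and Myerson (1995) assume reinforcement across electorates. We make none of these assumptions, although our Lemma 8 adapts the convex-cone argument familiar from that literature and from Roberts (1979). Positive involvement is studied by Saari (1995) and by Holliday and Pacuit (2021).

In one dimension, Pomatto et al. (2020) show that suitable independent noise turns a higher mean into stochastic dominance. Mu et al. (2024) characterize the monotone statistics that are additive over independent variables. These papers underlie our use of convolution and of exponential examples. Our noise is bounded and arbitrarily small, and the corresponding one-dimensional uniqueness statement is false, as the hyperbolic sine shows.

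### 1.2 Our Contributions

First, we prove the characterization stated in the abstract, for winners, top-$j$ sets, and full rankings (Theorem 1 and Corollary 1). Second, we give two variants. Under pairwise versions of the axioms, feasibility need not be assumed (Theorem 2). If the rule must also tolerate errors that are correlated across features, genericity can be weakened to general position, which covers classical cardinal social choice (Theorem 3). Third, we construct non-utilitarian rules showing that four hypotheses of Theorem 1 cannot be dropped (Proposition 2).

## 2 Model and Notation

There is a set $A$ of $m$ alternatives, with distinct feature vectors $\alpha_a\in\mathbb R^k$ forming the rows of a matrix $M$.

A *population* is a nonzero finite Borel measure $\mu\ge0$ on $\mathbb R^k$ with compact support. A profile $(\beta_1,\dots,\beta_n)$ is the population $\sum_i\delta_{\beta_i}$. We write $|\mu|$ for the total mass and $\bar\beta(\mu)=\int\beta\,d\mu$ for the total weight vector. Throughout, $\mu_t\to\mu$ means convergence in total variation, with all supports in a common ball.

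**Voting Rules.** A *rule* $F$ assigns to each population a nonempty subset of a finite set of outcomes, with $F(t\mu)=F(\mu)$ for $t>0$. Thus rules are anonymous and depend only on shares. They may depend on $M$, and we assume they are measurable on $n$-voter profiles.

The outcomes of a *ranking rule* are linear orders of $A$. For $1\le j<m$, the outcomes of a *top-$j$ rule* are the $j$-element subsets of $A$. The case $j=1$ is a *winner rule*. A ranking rule induces a top-$j$ rule for each $j$.

With $j$ fixed, put $\alpha_S=\sum_{a\in S}\alpha_a$, and let $\mathrm{Top}(\beta)$ be the family of $j$-sets maximizing $\beta\cdot\alpha_S$.

**Definition 1 (Feasibility).** *A $j$-set $S$ is feasible if $\mathrm{Top}(\beta)=\{S\}$ for some $\beta$. A ranking is feasible if some $\beta$ induces it without ties. A rule is feasible if it returns only feasible outcomes.*

Excluding ties follows Ge et al. (2024). Otherwise $\beta=0$ would make everything feasible.

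**Definition 2 (Sum).** *A $j$-set is utilitarian at $\mu$ if it lies in $\mathrm{Top}(\bar\beta(\mu))$. A ranking is utilitarian if it lists the alternatives in weakly decreasing order of $\bar\beta(\mu)\cdot\alpha_a$. The rule Sum returns all feasible utilitarian outcomes.*

**Definition 3 (Regular rules).** *A top-$j$ rule $F$ is regular if it satisfies the following.*

1. ***Continuity.*** *If $\mu_t\to\mu$, then $F(\mu_t)\subseteq F(\mu)$ for all large $t$.*
2. ***Resolvability.*** *Every feasible $S$ is resolvable: whenever $S\in F(\mu)$, there is a population $\kappa$ with a smooth density such that $F(\mu+\epsilon\kappa)=\{S\}$ for all small $\epsilon>0$.*
3. ***Unanimity.*** *$F(\delta_\beta)\subseteq\mathrm{Top}(\beta)$.*
4. ***Pareto.*** *If all voters weakly prefer $a$ to $b$, then no set containing $b$ but not $a$ is the only outcome.*
5. ***Positive involvement.*** *If $S\in F(\mu)$ and $S\in\mathrm{Top}(\beta)$, then $S\in F(\mu+t\delta_\beta)$ for all $t>0$.*

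*A ranking rule is regular if it is continuous and all its induced top-$j$ rules are regular.*

Continuity concerns changes to a small share of the voters. It does not require continuity in any voter's weight vector, so it admits ordinal rules. Resolvability says that a few additional voters can break a tie.

**Noise Model.** As in Chadwick et al. (2026), we observe $\hat\beta_i=\beta_i+\epsilon_i$, where all coordinates of all errors are drawn independently from one symmetric distribution $X$.

**Definition 4 (Robustness).** *A rule $F$ is robust to $X$ if, for every population $\mu$ and for $\beta_1,\dots,\beta_n$ drawn independently from $\mu/|\mu|$,*
$$\Pr\big[F(\hat\beta_1,\dots,\hat\beta_n)\subseteq F(\mu)\big]\to1\qquad(n\to\infty).$$
*It is robust if, for some $\eta>0$, it is robust to every symmetric $X$ with a density supported in $[-2\eta,2\eta]$.*

For a continuous rule and a population with finitely many voter types and a unique outcome, this says that the true and noisy outcomes agree with probability tending to one. At a tie, the noise may break the tie but may not produce a different outcome.

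**Generic Features.** Let $W$ be the group of $k\times k$ signed permutation matrices.

**Definition 5 (Genericity).** *The matrix $M$ is generic if the following hold, where $d=\alpha_a-\alpha_b$ and $d'=\alpha_b-\alpha_c$ range over all distinct $a,b,c\in A$.*

- *(G0) Any four or fewer feature vectors are affinely independent.*
- *(G1) $v\cdot d\ne0$ for every nonzero $v\in\{-1,0,1\}^k$.*
- *(G2) $(I-w)^{-1}d$ is not parallel to $w''(I-w')^{-1}d'$, for any $w,w',w''\in W$ for which the inverses exist.*
- *(G3) The angle between $d$ and $d'$ is not an integer multiple of $\pi/q$ for any integer $1\le q\le2k^2$.*

For $k\ge3$, these conditions exclude finitely many proper algebraic subsets. Generic matrices therefore form an open set of full measure.

## 3 Theoretical Results

Full proofs appear in Section 5.

### 3.1 Uniqueness of Sum

**Proposition 1.** *Sum is regular, feasible, and robust to every symmetric $X$ with a finite mean.*

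The robustness statement is essentially Theorem 4 of Chadwick et al. (2026). Our main result is the converse.

**Theorem 1.** *Let $m,k\ge3$, let $M$ be generic, and let $F$ be a regular, robust top-$j$ rule or ranking rule. Then, for every population $\mu$, every feasible outcome in $F(\mu)$ is utilitarian.*

*Proof sketch.* Adding many voters who are torn between two outcomes reduces $F$ to a binary comparison, on which those voters have no effect. Rare errors scatter a few of them over the weight space while barely disturbing everyone else. By robustness, the scattered voters have no effect either. Iterating produces a large space of perturbations that the comparison ignores.

For generic features, the spaces ignored by two sides of a triangle of outcomes together span all smooth perturbations. The three comparisons cannot form a cycle, and this forces each to be the sign of an additive score. Robustness makes the three score functions eigenfunctions of the noise with common eigenvalues. Genericity then forces them to be harmonic. Finally, a harmonic function with the sign of $\beta\cdot(\alpha_a-\alpha_b)$ is linear. ∎

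**Corollary 1.** *For $m,k\ge3$ and generic $M$, Sum is the only regular top-$j$ rule, and the only regular ranking rule, that is robust and feasible.*

If the feature vectors are also affinely independent, as is typical when $m\le k+1$, every outcome is feasible. In that case robustness alone singles out Sum among regular rules.

**Corollary 2.** *For $m,k\ge3$ and generic $M$, no regular rule that is invariant under positive rescaling of individual weight vectors is robust. No positional scoring rule is robust, where alternatives tied on a ballot share their points equally.*

The counterexamples of Chadwick et al. work for each noise distribution on a specially chosen matrix. Corollary 2 works on each generic matrix for some arbitrarily small noise.

### 3.2 Removing Feasibility or Genericity

For a ranking rule $F$, let $F_{ab}(\mu)\subseteq\{+,-\}$ contain $+$ if some ranking in $F(\mu)$ has $a\succ b$, and $-$ if some ranking has $b\succ a$. Call $F$ *pairwise regular* if, for all $a\ne b$:

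- $F_{ab}$ is continuous, and both signs are resolvable;
- $+\in F_{ab}(\mu)$ whenever all voters weakly prefer $a$ to $b$;
- if $+\in F_{ab}(\mu)$ and $\beta\cdot\alpha_a\ge\beta\cdot\alpha_b$, then $+\in F_{ab}(\mu+t\delta_\beta)$ for all $t>0$.

Sum is pairwise regular, since for Sum we have $+\in F_{ab}(\mu)$ exactly when $\bar\beta(\mu)\cdot(\alpha_a-\alpha_b)\ge0$.

**Theorem 2.** *Let $m\ge3$ and $k\ge2$, and let $M$ satisfy (G1)–(G3). A pairwise regular, robust ranking rule returns only utilitarian rankings.*

Say that $F$ is *robust to correlated noise* if, for some $\eta>0$, the limit in Definition 4 holds whenever the vectors $\epsilon_i$ are drawn independently from a centrally symmetric density on $[-2\eta,2\eta]^k$.

**Theorem 3.** *Let $m,k\ge3$, and let $M$ satisfy (G0). If a regular top-$j$ rule or ranking rule is robust to correlated noise, then every feasible outcome it returns is utilitarian.*

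Taking $M$ to be the identity matrix gives a characterization of utilitarianism for unrestricted cardinal utilities over three or more alternatives.

### 3.3 Robust Rules Outside the Hypotheses

**Proposition 2.** *In each of the following settings there is a feasible winner rule that sometimes returns a non-utilitarian winner.*

1. *$m=2$, and the rule is regular and robust.*
2. *$M$ is the identity matrix with $m=k\ge3$, and the rule is regular and robust.*
3. *$M$ is arbitrary, and the rule is regular and robust to every centered Gaussian $X$.*
4. *$M$ is arbitrary, and the rule is robust and satisfies the first four conditions of Definition 3.*

## 4 Discussion

For generic features with $m,k\ge3$, the advantage of Sum observed by Chadwick et al. (2026) is not shared by any other regular feasible rule. Such a rule cannot cap individual influence or favor the worse off without letting some arbitrarily small symmetric noise affect the outcome, however many voters there are.

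*Limitations:* The results are asymptotic and exact, and they do not bound the size of a non-utilitarian rule's bias. They require one rule to tolerate a family of noise distributions, so they do not exclude corrections designed for a known distribution. Theorem 1 says nothing about infeasible outputs or about $k=2$. We also do not classify the non-generic matrices on which other robust rules exist.

## 5 Technical Appendix

### 5.1 Reduction to Binary Comparisons

Fix $\eta$ as in Definition 4. Call $\nu$ *admissible* if $\nu=Y^{\otimes k}$ for a nonzero finite symmetric measure $Y\ge0$ on $[-\eta,\eta]$. Atoms are allowed.

**Lemma 1.** *Let $F$ be continuous and robust, let $o$ be a resolvable outcome, and let $\nu$ be admissible. If $o\in F(\mu)$, then $o\in F(\mu*\nu)$.*

*Proof.* Normalize $\mu$ and $Y$, and let $X$ be uniform on $[-\eta,\eta]$. A sample from $\mu*\nu*X^{\otimes k}$ is a sample from $\mu$ with noise $Y*X$. It is also a sample from $\mu*\nu$ with noise $X$. With probability tending to one, its nonempty set of outcomes lies in both $F(\mu)$ and $F(\mu*\nu)$. These two sets therefore intersect, for every $\mu$.

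Apply this to $\mu+\epsilon\kappa$, where $F(\mu+\epsilon\kappa)=\{o\}$. We get $o\in F(\mu*\nu+\epsilon\kappa*\nu)$, and continuity finishes the proof. ∎

**Lemma 2.** *Assume $m\ge3$ and (G0), and let $\Pi=\mathrm{conv}\{\alpha_S:|S|=j\}$. The vertices of $\Pi$ correspond to the feasible sets. If $h$ exposes an edge, then $\mathrm{Top}(h)$ consists of two sets differing by one swap. Every edge lies in a two-dimensional face. If $h$ exposes such a face, then $\mathrm{Top}(h)$ consists of three sets, forming a triangle whose sides are the difference vectors of three alternatives.*

*Proof.* If $\mathrm{Top}(h)$ is not a singleton, it has the form $\{S_0\cup I:I\subseteq B,\ |I|=i\}$. Here $B$ is the set of alternatives tied at the cutoff, and $0<i<|B|$. The face exposed by $h$ has the same dimension as the affine hull of the feature vectors in $B$. By (G0), this is $1$ if $|B|=2$, is $2$ if $|B|=3$, and is at least $3$ otherwise. Taking $h=0$ shows that $\dim\Pi\ge2$, so every edge lies in a two-dimensional face. ∎

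**Definition 6 (Comparison rules).** *Let $d\ne0$ and $H=d^\perp$. A comparison rule for $d$ is a rule $G$ with outcomes $\{+,-\}$ such that:*

- *(C1) $G$ is continuous, and both signs are resolvable.*
- *(C2) If $\mu$ is supported in $\{x:\pm d\cdot x\ge0\}$, then $\pm\in G(\mu)$.*
- *(C3) There is a convex cone $K\ni0$ spanning $H$ such that $G(\mu+\delta_h)=G(\mu)$ for all $\mu$ and all $h\in K$.*
- *(C4) There are $h_0\in K$ and, for each ball $B$, a constant $C_B$ such that $G(\mu)\subseteq G((\mu+c\delta_{h_0})*\nu)$ whenever $\mu$ is supported in $B$, $c\ge C_B|\mu|$, and $\nu$ is admissible.*

*Three comparison rules are acyclic if there is no population at which all three equal $\{+\}$ or all three equal $\{-\}$.*

**Lemma 3.** *Assume $m\ge3$ and (G0), and let $F$ be a regular, robust top-$j$ rule. For each edge $ST$ of $\Pi$ there is a comparison rule $G_{ST}$ for $\alpha_S-\alpha_T$ such that, identifying $+$ with $S$ and $-$ with $T$,*
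$$F(\mu)\cap\{S,T\}\subseteq G_{ST}(\mu).\tag{1}$$
*For each triangular face $STU$, the rules $G_{ST},G_{TU},G_{US}$ are acyclic.*

*Proof.* Let $K=\{h:S,T\in\mathrm{Top}(h)\}$. This is the normal cone of the edge, so it spans $(\alpha_S-\alpha_T)^\perp$. We first claim that, for $h\in K$ and $t>0$,
$$F(\lambda)\subseteq\{S,T\}\quad\Longrightarrow\quad F(\lambda+t\delta_h)\cap\{S,T\}=F(\lambda).\tag{2}$$
Positive involvement gives $\supseteq$. Conversely, suppose $S\in F(\lambda+t\delta_h)$, and choose $\kappa$ with $F(\lambda+t\delta_h+\epsilon\kappa)=\{S\}$. For small $\epsilon$ we have $F(\lambda+\epsilon\kappa)\subseteq F(\lambda)\subseteq\{S,T\}$. Positive involvement then forces $F(\lambda+\epsilon\kappa)=\{S\}$, so $S\in F(\lambda)$. The same holds for $T$.

Fix $h_0$ with $\mathrm{Top}(h_0)=\{S,T\}$. By unanimity and continuity at $\delta_{h_0}$, each ball $B$ has a constant $C_B$ such that $F(\mu+c\delta_{h_0})\subseteq\{S,T\}$ whenever $\mu$ is supported in $B$ and $c\ge C_B|\mu|$. By (2), this set does not depend on such $c$. Call it $G_{ST}(\mu)$.

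Positive involvement gives (1). Continuity is inherited from $F$, because one value of $c$ serves a whole convergent sequence. Resolvability is inherited from $F$ by (2), and (C3) also follows from (2). The Pareto condition gives (C2), since $h_0$ is indifferent between the two swapped alternatives. Lemma 1 and (1) give (C4).

Finally, let $\mathrm{Top}(h)=\{S,T,U\}$. For large $c$, unanimity and continuity give $F(\mu+c\delta_h)\subseteq\{S,T,U\}$. By (1) and (C3), any member of this set is an outcome at $\mu$ of both comparisons that involve it. This excludes both cycles. ∎

### 5.2 Populations That a Comparison Ignores

Fix a comparison rule $G$ for $d$. Call a compactly supported finite measure $\gamma\ge0$ *neutral* if $G(\mu+\gamma)=G(\mu)$ for all populations $\mu$. Neutral measures form a convex cone. Let $\mathcal N$ be its linear span. The following facts use only (C1).

- **(N1)** If $G(\mu)\subseteq G(\mu+\gamma)$ for all $\mu$, then $\gamma$ is neutral. Indeed, resolve any $s\in G(\mu+\gamma)$. Then $G(\mu+\epsilon\kappa)\subseteq G(\mu+\gamma+\epsilon\kappa)=\{s\}$, so $s\in G(\mu)$ by continuity.
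- **(N2)** A limit of neutral measures is neutral, by continuity and (N1).
- **(N3)** A nonnegative $\gamma\in\mathcal N$ is neutral. Indeed, $\gamma+\gamma'=\gamma''$ with $\gamma',\gamma''$ neutral, so $G(\mu+\gamma)=G(\mu+\gamma'')=G(\mu)$.

We identify functions with the measures of which they are densities.

**Lemma 4.** *$\mathcal N$ is closed under convolution with $Y^{\otimes k}$, for each finite symmetric measure $Y\ge0$ on $[-\eta/k,\eta/k]$. It is also closed under convolution with each continuous, compactly supported, $W$-invariant function.*

*Proof.* For a symmetric $Y\ge0$ on $[-\eta,\eta]$, let $Y_i$ be a copy of $Y$ on the $i$th coordinate axis, and put $J_Y=\sum_iY_i$. The measure
$$\nu_\epsilon=(\delta_0+\epsilon Y)^{\otimes k}=\delta_0+\epsilon J_Y+O(\epsilon^2)\tag{3}$$
is admissible, and the remainder is nonnegative.

Let $\gamma$ be neutral and let $\mu$ be a population. Apply (C4) to $\epsilon\mu+\gamma$, with a fixed $c$ that is large enough for all small $\epsilon$. Then remove the neutral part $\gamma+c\delta_{h_0}$ and divide by $\epsilon$:
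$$G(\mu)=G(\epsilon\mu+\gamma)\subseteq G\big((\epsilon\mu+\gamma+c\delta_{h_0})*\nu_\epsilon\big)=G\big(\mu+\gamma*J_Y+c\,\delta_{h_0}*J_Y+O(\epsilon)\big).$$
By continuity,
$$G(\mu)\subseteq G(\mu+\gamma*J_Y+c\,\delta_{h_0}*J_Y).$$
When $\gamma=0$, we may take $c=1$ for every $\mu$, so $\delta_{h_0}*J_Y$ is neutral by (N1). That term can therefore be removed for general $\gamma$, and (N1) shows that $\gamma*J_Y$ is neutral.

Thus $\mathcal N$ is closed under convolution with the algebra $\mathcal A$ generated by $\delta_0$ and the measures $J_Y$. Suppose $Y$ is supported in $[-\eta/k,\eta/k]$. The first $k$ power sums of $Y_1,\dots,Y_k$ under convolution are the generators $J_{Y^{*l}}$, $l\le k$. By Newton's identities, $\mathcal A$ contains every symmetric polynomial in $Y_1,\dots,Y_k$. In particular, it contains $Y^{\otimes k}$.

Now take $0<z\le\eta/k$. With $Y$ uniform on $[-z/2,z/2]$, we see that $\mathcal A$ contains the indicator of $[-z/2,z/2]^k$. With $Y=\delta_z+\delta_{-z}$, we see that it contains every finitely supported $W$-invariant measure on $z\mathbb Z^k$. This is because a Laurent polynomial invariant under permuting and inverting the variables $t_i$ is a symmetric polynomial in the $t_i+t_i^{-1}$. Hence $\mathcal A$ contains every compactly supported $W$-invariant step function on the grid of cubes centered at $z\mathbb Z^k$.

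A continuous, compactly supported, $W$-invariant $\psi\ge0$ is a limit of nonnegative step functions of this kind. By (N3) and (N2), $\gamma*\psi$ is neutral whenever $\gamma$ is. For general $\psi$, take positive and negative parts. ∎

Since $\delta_0$ is neutral, all such functions $\psi$ lie in $\mathcal N$. The continuous functions in $\mathcal N$ are closed under uniform limits with supports in a common ball: add a large radial function and apply (N3) and (N2).

**Extension to Signed Densities.** Let $\mathcal D=C_c^\infty(\mathbb R^k)$ and $V=\mathcal N\cap\mathcal D$. For $\varphi\in\mathcal D$, define $G(\varphi)=G(\varphi+\gamma)$, where $\gamma$ is any neutral measure making $\varphi+\gamma$ a population. A large radial function will do, and the choice does not matter.

The extension is invariant under positive scaling and under adding elements of $V$. Both signs remain resolvable. It is also continuous. Indeed, if $\varphi_t\to\varphi$, we may evaluate $G(\varphi_t)$ using the neutral measure $\gamma+\sum_{w\in W}|\varphi_t-\varphi|\circ w$, which tends to $\gamma$. Acyclic triples remain acyclic, because one radial function serves all three rules. Finally, (C4) and Lemma 4 give
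$$G(\varphi)\subseteq G(\varphi*Y^{\otimes k})\quad\text{for nonzero symmetric }Y\ge0\text{ on }[-\eta/k,\eta/k].\tag{4}$$

Let $R$ be the reflection in $H$. For $l=1,\dots,k$, define the polynomials
$$p_l(\theta)=\sum_{i=1}^k\theta_i^{2l},\qquad Q_{d,l}(\theta)=\frac{p_l(\theta)-p_l(R\theta)}{d\cdot\theta}.$$
The $Q_{d,l}$ are divided differences in the sense of Demazure (1973). Call $\varphi$ *$R$-even* if $\varphi\circ R=\varphi$, and *$R$-odd* if $\varphi\circ R=-\varphi$. The first part of the next proof adapts the classical argument on spherical means centered on a hyperplane (Courant and Hilbert, 1962).

**Lemma 5.** *$V$ contains every $R$-even element of $\mathcal D$. It also contains $Q_{d,l}(\partial)\varphi$ for every $\varphi\in\mathcal D$ and every $l$.*

*Proof.* Let $\Psi$ range over the smooth functions on $\mathbb R$ that vanish for large arguments. By (C3) and Lemma 4, $V$ contains the translates of $\Psi(|x|^2)$ by all $h\in K$. Since $K$ is a convex cone spanning $H$, difference quotients show that $V$ contains all iterated derivatives of $\Psi(|x|^2)$ along $H$. Let $\mathcal S\subseteq V$ be the span of these derivatives, including those of order zero.

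Let $y$ denote orthonormal coordinates along $H$, and put $\Phi(s)=-\int_s^\infty\Psi$. For any polynomial $q$,
$$2y_i\,q(y)\Psi(|x|^2)=\partial_{y_i}\big(q(y)\Phi(|x|^2)\big)-(\partial_{y_i}q)(y)\,\Phi(|x|^2).$$
By induction on the degree, $\mathcal S$ contains every $q(y)\Psi(|x|^2)$. The $R$-even polynomials are exactly the polynomials in $y$ and $|x|^2$. Hence $\mathcal S$ contains their products with smooth radial cutoffs that are constant near the origin. Weierstrass approximation gives the first claim.

Next, let $\chi\in\mathcal D$ be $R$-even, and let $\psi_\epsilon$ be a radial mollifier. The function $p_l(\partial)\psi_\epsilon$ is $W$-invariant, so Lemma 4 gives
$$p_l(\partial)\chi=\lim_{\epsilon\to0}\chi*p_l(\partial)\psi_\epsilon\in V.$$
Also, $(p_l+p_l\circ R)(\partial)\chi$ is $R$-even and hence lies in $V$. Therefore
$$Q_{d,l}(\partial)\,\partial_d\chi=(p_l-p_l\circ R)(\partial)\chi\in V.$$
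Every $R$-odd $\varphi\in\mathcal D$ equals $\partial_d\chi$ for the $R$-even function $\chi(x)=\int_{-\infty}^0\varphi(x+td)\,dt$, which lies in $\mathcal D$. This proves the second claim for odd $\varphi$. For even $\varphi$, the function $Q_{d,l}(\partial)\varphi$ is even because $Q_{d,l}\circ R=Q_{d,l}$. ∎

### 5.3 Consequences of Genericity

Let $Z_d\subseteq\mathbb C^k$ be the common zero set of $Q_{d,1},\dots,Q_{d,k}$. In this subsection, $d_1$ and $d_2$ each satisfy (G1) and together satisfy (G2) and (G3). We use the fact that two complex vectors with the same values of $p_1,\dots,p_k$ differ by an element of $W$, since their squared coordinates form the same multiset.

**Lemma 6.** *$Z_{d_1}\cap wZ_{d_2}=\{0\}$ for every $w\in W$.*

*Proof.* Let $d$ satisfy (G1), and let $0\ne\theta\in Z_d$. Suppose first that $d\cdot\theta=0$. Then $Q_{d,l}(\theta)$ is a nonzero constant times $\partial_dp_l(\theta)$, so
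$$\sum_id_i\theta_i^{2l-1}=0\qquad(l=1,\dots,k),$$
where $d_i$ here denotes a coordinate of $d$. Group the nonzero coordinates of $\theta$ by their values up to sign, with representatives $\tau_g$. The equations become $\sum_gD_g\tau_g^{2l-1}=0$, where each $D_g$ is a nonempty signed sum of coordinates of $d$. The numbers $\tau_g^2$ are distinct and nonzero, so the Vandermonde determinant gives $D_g=0$. This contradicts (G1).

Hence $d\cdot\theta\ne0$, and $p_l(R\theta)=p_l(\theta)$ for all $l$. Thus $R\theta=w\theta$ for some $w\in W$, and $(I-w)\theta$ is a nonzero multiple of $d$. If $I-w$ were singular, one cycle of $w$ would support a nonzero fixed vector in $\{-1,0,1\}^k$. That vector is orthogonal to the range of $I-w$, again contradicting (G1).

So $\theta$ is a multiple of $(I-w)^{-1}d$. Applying this to both directions, the lemma follows from (G2). ∎

**Lemma 7.** *If $V_1,V_2$ are the spaces associated with comparison rules for $d_1,d_2$, then $V_1+V_2=\mathcal D$.*

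*Proof.* We use Macaulay's bound (see Lazard, 1983): if homogeneous polynomials of degree at most $e$ in $k$ variables have no common nonzero complex zero, their ideal contains all monomials of degree $k(e-1)+1$. By Lemma 6, this applies to the $Q_{d_1,l}$ and $Q_{d_2,l}$ together, with $e=2k-1$. Put $r=2k^2$. By Lemma 5, $V_1+V_2$ contains every derivative of order $r$ of every element of $\mathcal D$.

Fix a radial $\psi\in\mathcal D$ with integral one. A test function with integral zero is a sum of first derivatives of test functions. So every $\varphi\in\mathcal D$ has the form $c\psi+\sum_i\partial_i\varphi_i$. Iterating, $\varphi$ is congruent modulo $V_1+V_2$ to $q(\partial)\psi$ for a polynomial $q$ of degree less than $r$.

It remains to write $q=q_1+q_2$ with $q_i$ even under the reflection $R_i$ in $d_i^\perp$, for then $q_i(\partial)\psi\in V_i$. Give the polynomials of degree less than $r$ an orthogonally invariant inner product. A polynomial orthogonal to both spaces of even polynomials is odd under both reflections. It therefore vanishes on every mirror of the dihedral group that they generate. By (G3), there are more than $r$ such mirrors, so the polynomial is zero. ∎

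### 5.4 Three Acyclic Comparisons

**Lemma 8.** *Let $G_1,G_2,G_3$ be acyclic comparison rules with $V_i+V_{i'}=\mathcal D$ for $i\ne i'$. Then there are locally bounded functions $g_i$ such that, with $L_i(\varphi)=\int g_i\varphi$,*
$$\pm\in G_i(\varphi)\iff\pm L_i(\varphi)\ge0\qquad(\varphi\in\mathcal D).$$
*Each $L_i$ vanishes on $V_i$. The $L_i$ are pairwise linearly independent, and $L_3=c_1L_1+c_2L_2$ with $c_1c_2\ne0$.*

*Proof.* Let $P_i^\pm=\{\varphi\in\mathcal D:G_i(\varphi)=\{\pm\}\}$. These cones are open by continuity, and nonempty by (C2) and resolvability. Neither contains $0$, since an open cone containing $0$ is all of $\mathcal D$. Hence neither meets $V_i$.

The next two inclusions also hold with the indices permuted or all signs reversed. First,
$$P_1^+\cap P_2^+\subseteq P_3^-.\tag{5}$$
Otherwise, resolving $G_3$ in favor of $+$ would create a cycle. Second,
$$V_2\cap P_3^-\subseteq P_1^+.\tag{6}$$
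Suppose $u\in V_2\cap P_3^-$ is not in $P_1^+$. Then $u+\epsilon\kappa\in P_1^-$ for some $\kappa\in\mathcal D$ and all small $\epsilon$. Write $\kappa=\kappa_1+\kappa_2$ with $\kappa_i\in V_i$. For small $\epsilon$, the function $u+\epsilon\kappa_2$ lies in $V_2\cap P_1^-\cap P_3^-$. By (5) it lies in $V_2\cap P_2^+$, which is empty.

Now let $\varphi,\varphi'\in P_3^-$. Choose $u\in V_2$ and $u'\in V_1$ congruent to them modulo $V_3$. By (6), $u\in P_1^+$ and $u'\in P_2^+$. Hence $u+u'\in P_1^+\cap P_2^+\subseteq P_3^-$, and so $\varphi+\varphi'\in P_3^-$. By symmetry, all six cones are convex.

The separation theorem for convex sets with internal points gives a linear functional $L_i$ that is positive on $P_i^+$ and negative on $P_i^-$. If $\varphi\notin P_i^+$, then $\varphi+\epsilon\kappa\in P_i^-$ for some $\kappa$ and all small $\epsilon$, so $L_i(\varphi)\le0$. With the symmetric statement, this gives $P_i^\pm=\{\pm L_i>0\}$.

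Next, $L_i$ is continuous. Otherwise there would be $\varphi_t\to0$ with $L_i(\varphi_t)=1$. For any $\varphi$ with $L_i(\varphi)=1$, the sequence $\varphi-\varphi_t$ would then contradict the openness of $P_i^+$. By the duality between $L^1$ and $L^\infty$ on each ball, $L_i$ is integration against a locally bounded function.

Each $L_i$ is nonzero and vanishes on $V_i$, so the hypothesis gives pairwise independence. Choose $\varphi$ with $L_1(\varphi),L_2(\varphi)>0$. For $v\in\ker L_1\cap\ker L_2$, (5) gives $L_3(\varphi+tv)<0$ for all real $t$, so $L_3(v)=0$. Thus $L_3=c_1L_1+c_2L_2$. Pairwise independence gives $c_1c_2\ne0$. ∎

**Lemma 9.** *Let $d_1,d_2,d_3$ be, up to sign, the three difference vectors of three alternatives satisfying (G1)–(G3). If $G_1,G_2,G_3$ are acyclic comparison rules for them, then*
$$\pm\in G_i(\varphi)\iff\pm\int(d_i\cdot x)\,\varphi(x)\,dx\ge0\qquad(\varphi\in\mathcal D).$$

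*Proof.* By Lemma 7, we may apply Lemma 8.

*Common eigenvalues.* Suppose $L_i(\varphi)=0$, so that $G_i(\varphi)=\{+,-\}$. By (4), $L_i(\varphi*\nu_\epsilon)=0$ for the measures (3) with $Y$ supported in $[-\eta/k,\eta/k]$. The coefficient of $\epsilon$ gives $L_i(\varphi*J_Y)=0$. By linearity this also holds for signed symmetric $Y$. Take
$$Y=z^{-2l}(\delta_z-2\delta_0+\delta_{-z})^{*l}$$
and let $z\to0$. We obtain $L_i(p_l(\partial)\varphi)=0$. Therefore $L_i\circ p_l(\partial)=\lambda_{i,l}L_i$ for a real number $\lambda_{i,l}$. Since $L_3=c_1L_1+c_2L_2$, with $L_1,L_2$ independent and $c_1c_2\ne0$, this number does not depend on $i$. Call it $\lambda_l$.

*The eigenvalues vanish.* The polynomials $q$ with $L_i\circ q(\partial)=0$ form a proper ideal. It contains every $p_l-\lambda_l$ and, by Lemma 5, every $Q_{d_i,l}$. By the Nullstellensatz, there is $\theta^{(i)}\in Z_{d_i}$ with $p_l(\theta^{(i)})=\lambda_l$ for all $l$. The vectors $\theta^{(1)}$ and $\theta^{(2)}$ then differ by an element of $W$, so both are zero by Lemma 6. In particular, $\lambda_1=0$. Since $p_1(\partial)$ is the Laplacian, Weyl's lemma shows that each $g_i$ agrees almost everywhere with a harmonic function, which we use in its place.

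*The scores are linear.* Drop the index $i$. Since $L$ vanishes on even functions, $g$ is $R$-odd. By (C2), $(d\cdot x)g(x)\ge0$ everywhere. We finish with the classical Liouville argument for a half-space.

Expand $g=\sum_{n\ge1}g^{(n)}$ in homogeneous harmonic polynomials. Each is $R$-odd, so $|g^{(n)}(\omega)|\le C_n|d\cdot\omega|$ on the unit sphere. Orthogonality of spherical harmonics gives, for all $\rho>0$,
$$\rho^n\!\int (g^{(n)})^2\,d\omega=\int g^{(n)}(\omega)g(\rho\omega)\,d\omega\le C_n\!\int(d\cdot\omega)g(\rho\omega)\,d\omega=C_n\rho\!\int(d\cdot\omega)g^{(1)}(\omega)\,d\omega.$$
Letting $\rho\to\infty$ shows that $g^{(n)}=0$ for $n\ge2$. So $g$ is linear, $R$-odd, and nonzero. By its sign, it is a positive multiple of $d\cdot x$. ∎

### 5.5 Deferred Proofs

*Proof of Theorem 1.* Let $F$ be a top-$j$ rule, and let $S\in F(\mu)$ be feasible. Choose an admissible probability measure $\nu$ with a smooth density. Then $\mu*\nu\in\mathcal D$ and $\bar\beta(\mu*\nu)=\bar\beta(\mu)$. By Lemma 1, $S\in F(\mu*\nu)$.

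Let $T$ be any neighbor of $S$ in $\Pi$. By (1), $+\in G_{ST}(\mu*\nu)$. The edge $ST$ lies in a triangular face by Lemma 2, so Lemmas 3 and 9 give
$$\bar\beta(\mu)\cdot(\alpha_S-\alpha_T)\ge0.$$
A vertex with no improving neighbor maximizes a linear function over a polytope. Hence $S\in\mathrm{Top}(\bar\beta(\mu))$.

If $F$ is a ranking rule, each induced top-$j$ rule is regular and robust. All initial segments of a feasible ranking in $F(\mu)$ are feasible sets, and hence utilitarian. So the ranking is utilitarian. ∎

*Proof of Theorem 2.* Each $F_{ab}$ is robust and satisfies (C1) and (C2). The third pairwise condition, applied to $(a,b)$ and to $(b,a)$, gives $F_{ab}(\mu)\subseteq F_{ab}(\mu+\delta_h)$ for all $h\in H$. So (C3) holds with $K=H$, by (N1). Lemma 1 gives (C4) with $h_0=0$.

For any third alternative $c$, the rules $F_{ab},F_{bc},F_{ca}$ are acyclic, because rankings are transitive. Smoothing $\mu$ as in the preceding proof, Lemmas 1 and 9 show that $+\in F_{ab}(\mu)$ implies $\bar\beta(\mu)\cdot(\alpha_a-\alpha_b)\ge0$. ∎

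*Proof of Theorem 3.* Conditions (G1)–(G3) were used only to show that $V_i+V_{i'}=\mathcal D$ and that $L_i\circ\Delta=0$. We prove these two facts directly.

The proof of Lemma 1, and hence (C4), now applies to every nonzero centrally symmetric $\nu\ge0$ on $[-\eta,\eta]^k$. Using $\delta_0+\epsilon\nu$ in place of (3), the first part of the proof of Lemma 4 shows that $\mathcal N$ is closed under convolution with every such $\nu$. Consequently (4) holds for these measures too. Taking $\nu=\delta_x+\delta_{-x}$ and forming second differences, we see that $V_i$ is closed under every $\partial_v^2$. By polarization it is closed under every $\partial_v\partial_{v'}$.

Let $h\perp d_i$. If $\varphi$ is $R_i$-even, then so is $\partial_h\varphi$. If $\varphi$ is $R_i$-odd, then $\partial_h\varphi=\partial_h\partial_{d_i}\chi$ with $\chi$ even. In both cases $\partial_h\varphi\in V_i$. By (G0), $d_i^\perp+d_{i'}^\perp=\mathbb R^k$. So $V_i+V_{i'}$ contains all first derivatives, as well as a radial function of integral one. It therefore equals $\mathcal D$.

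As in Lemma 9, the three functionals $L_i$ have a common eigenvalue under each $\partial_v\partial_{v'}$. This eigenvalue is bilinear in $(v,v')$, and it vanishes when $v\perp d_1$ or $v\perp d_2$. It therefore vanishes identically, which gives $L_i\circ\Delta=0$. ∎

**Score Rules.** Suppose that functions $s_a$ are measurable and bounded on balls, that $s_a(\beta)\ge s_b(\beta)$ whenever $\beta\cdot\alpha_a\ge\beta\cdot\alpha_b$, and that the $j$-sets maximizing $\sum_{a\in S}s_a(\beta)$ are exactly those in $\mathrm{Top}(\beta)$. Then the rule that maximizes $\sum_{a\in S}\int s_a\,d\mu$ is regular. For resolvability, take $\kappa$ supported in the open cone where $\mathrm{Top}(\beta)=\{S\}$. The other four conditions follow directly.

*Proof of Proposition 1.* A small generic perturbation of $\bar\beta(\mu)$ induces a feasible utilitarian ranking, so Sum is nonempty. Perturbing toward a vector whose only top set is $S$ shows that the ranking version of Sum induces the top-$j$ versions.

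Continuity, resolvability, unanimity, and positive involvement hold as for score rules. If $\bar\beta(\mu)\cdot\alpha_a\ge\bar\beta(\mu)\cdot\alpha_b$, the perturbation can be chosen to prefer $a$ to $b$, which gives the Pareto condition. Robustness follows from the law of large numbers, because strict inequalities between average utilities persist. ∎

*Proof of Corollary 1.* Sum qualifies by Proposition 1. For any regular, robust, feasible $F$, Theorem 1 gives $F(\mu)\subseteq\mathrm{Sum}(\mu)$. If $o\in\mathrm{Sum}(\mu)$, choose $\beta$ inducing only $o$. Then $\mathrm{Sum}(\mu+\epsilon\delta_\beta)=\{o\}$, so $F(\mu+\epsilon\delta_\beta)=\{o\}$. Continuity gives $o\in F(\mu)$. ∎

*Proof of Corollary 2.* Choose $x$ inducing no ties. By unanimity and continuity, a regular rule returns the feasible outcome induced by $x$ at $\delta_x+\epsilon\delta_{-x}$, for small $\epsilon$. Under rescaling invariance it does the same at $\delta_x+\epsilon\delta_{-2x/\epsilon}$, whose total weight vector is $-x$. By Theorem 1, the rule is not robust.

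For a positional scoring rule, choose $j$ such that position $j$ receives strictly more points than position $j+1$. The induced top-$j$ rule is a score rule as above and is invariant under rescaling. It is therefore not robust, and neither is the ranking rule. ∎

*Proof of Proposition 2.* We describe the four rules and then give a population on which they are not utilitarian.

1. Use the score rule $s_a(\beta)=\sinh(\beta\cdot(\alpha_a-\alpha_b))$, $s_b=0$. Noise multiplies expected scores by $\mathbb E\cosh(\epsilon_1\cdot(\alpha_a-\alpha_b))$.

2. Use the score rule $s_a(\beta)=-\exp(-\beta\cdot(\alpha_a-\tfrac12\mathbf 1))$. All coordinates of $\alpha_a-\frac12\mathbf 1$ are $\pm\frac12$, so noise multiplies every expected score by $(\mathbb E\cosh(X/2))^k$.

3. Define $f>0$ by $f(\beta)\beta=\int_{|u|=1}u\,e^{u\cdot\beta}\,du$, extended continuously to $\beta=0$. Apply Sum to the reweighted population $f\mu$. This rule is regular because Sum is. Gaussian noise of variance $s^2$ multiplies the expectation of $f(\beta)\beta$ by $e^{s^2/2}$.

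4. Fix $v\ne0$, and define the exponentially tilted means
$$m_\pm(\mu)=\frac{\int\beta\,e^{\pm v\cdot\beta}\,d\mu}{\int e^{\pm v\cdot\beta}\,d\mu}.$$
Return $\mathrm{Sum}(\delta_{\theta(\mu)})$, where $\theta=m_++m_-$. Tilted means add under convolution, and $m_-(\nu)=-m_+(\nu)$ for symmetric $\nu$. Hence $\theta(\mu*\nu)=\theta(\mu)$. Continuity, unanimity, and the Pareto condition follow from those of Sum. To resolve a tie in favor of $S$, place $\kappa$ so deep in the open cone where $\mathrm{Top}=\{S\}$ that both vectors $m_\pm(\kappa)-m_\pm(\mu)$ lie in that cone. The difference $\theta(\mu+\epsilon\kappa)-\theta(\mu)$ is a positive combination of these two vectors.

In each case, the law of large numbers gives the stated robustness. Every winner is feasible in the first two settings, and the last two rules are feasible by construction.

Finally, consider $\delta_{-x}+\frac1{2t}\delta_{tx}$, whose total weight vector is $-x/2$. For the second rule take $x=e_1$. For the others take $x$ inducing no ties, with $v\cdot x>0$ for the fourth. For large $t$, each rule selects the favorite alternative of $x$, which has the lowest total utility. ∎
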